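# Policy Gradient Estimation beyond the Trade-off between Horizon and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of REINFORCE grows with the trajectory length $T$, and that of *PGPE* (policy gradients with parameter-based exploration) grows with the number of parameters $\ell$. In this paper, we determine when both costs can be avoided. We assume bounded returns and bounded scores, and measure the sensitivity of the environment by an analyticity parameter $K$. We first prove that every time-homogeneous environment with $n$ hidden states has $K\le 40n^2$ under memoryless policies, regardless of the horizon and the mixing time. We then show that the minimax squared error of a policy gradient estimate from $N$ episodes is

$$\min\Big\{K^2,\ \frac TN,\ \frac{K^2\ell}{N},\ K^2\sqrt{\frac{\log T}{N}}\Big\}$$

up to powers of $\log(KN)$. The lower bound holds for all adaptive algorithms, provided that $T\ge 8K^2$ and the second half of an episode carries a quarter of the reward weight. The last term is attained by projecting a PGPE-type estimate onto a scaled convex hull of observed scores. With six hidden states and $T=\ell$, this method reaches a fixed small error in $(\log T)^{1+o(1)}$ episodes. In the worst case, every on-policy estimator and every method that sees only rewards needs $\Omega(T)$ episodes.

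## 1 Introduction

A policy gradient method learns about its environment by acting randomly, and the randomness can be introduced in two ways. *REINFORCE* [21] and its descendants [1, 7] randomize each action. *PGPE* [17] randomizes the policy parameter once per episode.

Zhao, Hachiya, Niu, and Sugiyama [22] compared the two approaches theoretically. Their variance bound for REINFORCE increases with the trajectory length, even with the optimal baseline. Their bound for PGPE stays bounded in the trajectory length, but increases with the number of parameters. Later convergence analyses found the same trade-off between horizon and dimension [19, 9].

These results concern particular estimators, which moreover estimate gradients of different objectives. They do not tell us whether the trade-off is a property of the problem. Lower bounds are known for linear control [23] and for the accuracy dependence of policy optimization [2, 12], but they do not address this question. Horizon-free learning is known for tabular Markov decision processes with observed states [8].

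The goal of this paper is to answer the question for one fixed gradient and for all algorithms. Under bounded returns and scores, we obtain the following results.

- We introduce a regularity parameter $K$. For memoryless policies, it is at most $40n^2$ in every time-homogeneous environment with $n$ hidden states (Theorem 1).
- In such environments, on-policy estimators must pay for the horizon, and methods that see only rewards must pay for the dimension (Theorem 3). Every *unbiased* method must pay for one of the two (Theorem 2). These worst-case bounds require that late rewards carry a constant share of the weight.
- A biased method can avoid both costs. Its error is independent of $\ell$ and depends on $T$ only through $\sqrt{\log T}$ and $K$ (Theorems 4 and 5).
- Under the same condition on rewards, and for $T\ge 8K^2$, this determines the minimax error in all of $K,T,\ell,N$, up to powers of $\log(KN)$ (Theorem 6).

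Several tools are borrowed. Denoising by projection onto a polytope follows Nikolov, Talwar, and Zhang [10], and approximation by sampling is Maurey's argument [13]. The resulting rate resembles the minimax rate over an $\ell_1$-ball [5]. Zeroth-order optimization with logarithmic dimension dependence is known when the gradient is *assumed* to be sparse [20]. Here no sparsity is assumed: we prove that the gradient is close to a small polytope whose vertices can be read from trajectories. We also use the sign identity of one-bit compressed sensing [14] and randomized high-order differences in the spirit of [15]. The finite-state bound adapts the polygon method of Dmitriev and Dynkin [4], and is a finite-time, complex counterpart of O'Cinneide's perturbation bound for stationary distributions [11].

## 2 Policy Gradients for Long Episodes

In this section, we define the estimation problem and recall the two standard methods.

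### 2.1 Problem Formulation

An episode has $T\ge2$ steps. At step $t$, the environment produces an observation $s_t$, the agent takes an action $a_t$, and the environment produces a reward $r_t\in[-1,1]$. Observations and actions lie in standard Borel spaces. The environment may depend on the entire past. The *return* is

$$R=\sum_{t=1}^T w_tr_t,\qquad w_t\ge0,\qquad \sum_{t=1}^Tw_t=1.$$

The known weights $w_t$ cover terminal, average, and normalized discounted rewards.

Let $p(a|s,\theta)$ be a known policy model with $\theta\in\mathbb R^\ell$, and let $J(\theta)$ be its expected return. We fix $\theta$ and write

$$\psi(s,a)=\nabla_\theta\log p(a|s,\theta),\qquad \psi_t=\psi(s_t,a_t).$$

We call $\psi$ the *score*. The quantity to be estimated is

$$G=\nabla_\theta J(\theta)=\mathbb E\Big[R\sum_{t=1}^T\psi_t\Big].$$

An *algorithm* runs $N$ episodes and outputs $\widehat G$. Its actions may depend on all earlier observations and rewards, and on a random seed. Its *error* is $\mathbb E\|\widehat G-G\|^2$. Cost is counted in episodes.

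An environment has *$n$ hidden states* if there are states $x_t\in\{1,\dots,n\}$ and time-independent kernels with

$$s_t\sim O(\cdot|x_t),\qquad (x_{t+1},r_t)\sim P(\cdot|x_t,s_t,a_t).$$

This includes every partially observable Markov decision process (POMDP) with $n$ states. A controller with finite memory is covered by treating its memory as part of the hidden state and of the observation.

### 2.2 Review of REINFORCE and PGPE

REINFORCE averages $R\sum_t\psi_t$ over episodes drawn from $p(a|s,\theta)$. The scores are martingale differences, so its error is at most $T/N$ when $\|\psi\|\le1$.

We call an algorithm *on-policy* if it draws all actions from $p(a|s,\theta)$. Its output may be any function of the trajectories, so arbitrary baselines, critics, and fitted models are allowed.

PGPE draws a Gaussian vector $\xi$, runs one episode with the parameter displaced along $\xi$, and averages a multiple of $R\xi$. The factor $\ell$ in its variance comes from $\mathbb E\|\xi\|^2$.

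We call an algorithm *reward-only* if it submits a policy for each episode and sees only the resulting rewards. The submitted policy is arbitrary and may use the observations of that episode.

## 3 Error of Gradient Estimates

In this section, we introduce the regularity parameter and give lower bounds. The letters $c,C$ denote positive absolute constants. All proofs are in the Appendix.

A *tilt* is a measurable function $\chi(s,a)\in[-1,1]$ with mean zero under $p(\cdot|s,\theta)$ for every $s$. Define the polynomial

$$F_\chi(z)=\mathbb E\Big[R\prod_{t=1}^T\big(1+z\chi(s_t,a_t)\big)\Big].$$

For real $|z|\le1$, this is the expected return of the policy $p(a|s,\theta)(1+z\chi(s,a))$.

Each theorem uses some of the following assumptions.

**Assumption (A):** The density $p(a|s,\theta)$ is positive and differentiable in $\theta$, and $\|\psi(s,a)\|\le1$ for all $s,a,\theta$.

**Assumption (B):** The environment is *$K$-regular* for a known $K\ge2$. This means that, for every tilt $\chi$,

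$$|F_\chi(z)|\le K\qquad\text{whenever }|\mathrm{Re}\,z|\le\tfrac12,\quad|\mathrm{Im}\,z|\le\tfrac1K.$$

**Assumption (C):** $\sum_{t>T/2}w_t\ge1/4$.

Assumption (B) says that the expected return varies smoothly on the scale of a relative change $1/K$ in the action probabilities. Assumption (C) is used only for lower bounds. It holds for terminal rewards, average rewards, and discount factors $\gamma\ge1-1/T$.

First, we show that $K$ need not grow with the horizon.

**Theorem 1.** *The following hold for every policy $p(a|s,\theta)$.*

*(i) Every environment is $2\sqrt T$-regular.*

*(ii) Every environment with $n$ hidden states is $40n^2$-regular.*

*(iii) Suppose that the kernels in (ii) may also depend on $t$ and on an arbitrary random element drawn before the episode. Then the environment is $(C\log T)^{2n}$-regular.*

Part (ii) requires no ergodicity, no observability, and no lower bound on transition probabilities. Part (iii), which follows from a theorem on branching programs [3], allows time-varying dynamics and arbitrary uncontrolled processes.

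Next, we give a lower bound for all algorithms.

**Theorem 2.** *Let Assumption (C) hold, let $K\ge2$ and $T\ge8K^2$, and put*

$$\Lambda=\log\Big(e+\frac{T}{4K^2\sqrt N}\Big).$$

*(i) For all $\ell,N$, there is a policy model satisfying Assumption (A) for which every algorithm has, in some $K$-regular environment, error at least*

$$c\min\Big\{K^2,\ \frac TN,\ \frac{K^2\ell}N,\ K^2\sqrt{\frac\Lambda N}\Big\}.$$

*(ii) There is such a model for which every algorithm that is unbiased in all $K$-regular environments has, in one of them, variance at least $c\min\{T,K^2\ell\}/N$.*

*For $K=2$, both statements also hold with six-state POMDPs in place of $K$-regular environments.*

Part (ii) shows that the trade-off between horizon and dimension cannot be removed by baselines, symmetric sampling, or any other technique that preserves unbiasedness.

Finally, we show that the two standard families cannot escape it even with bias.

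**Theorem 3.** *Let Assumption (C) hold and let $T\ge32$. For each statement below, there is a policy model satisfying Assumption (A) for which it holds.*

*(i) Every on-policy algorithm has error at least $c\min\{1,T/N\}$ in some five-state POMDP, even when $\ell=1$.*

*(ii) Every reward-only algorithm has error at least $c\min\{1,\ell/N\}$ in some five-state POMDP.*

An algorithm that avoids both costs must therefore perturb the policy, look at the trajectories, and accept some bias.

## 4 Error Reduction by Projecting onto Observed Scores

In this section, we construct such an algorithm and show that it completes the minimax rate.

### 4.1 Basic Idea of Projection

The formula for $G$ contains a sum of $T$ scores. In a regular environment, this sum can be replaced by a maximum. Let

$$d=\lceil 2K\log(32K^3N)\rceil.$$

Run $N$ on-policy episodes, denote their scores by $\psi_t^i$, and define

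$$\mathcal C=32d\cdot\mathrm{conv}\{\pm\psi_t^i:\ i\le N,\ t\le T\}.$$

**Theorem 4.** *Under Assumptions (A) and (B), every unit vector $u$ satisfies*

$$|u^\top G|\le32d\ \mathbb E\Big[\max_{t\le T}|u^\top\psi_t|\Big]+\frac2N.\tag{1}$$

*Consequently, $\mathbb E[\mathrm{dist}(G,\mathcal C)^2]\le Cd^2/N$.*

Thus the gradient is close to a known polytope with at most $2NT$ vertices. The effect of noise on projection onto this polytope depends only logarithmically on the number of vertices.

### 4.2 Projected PGPE

For $j=1,\dots,2d$, define

$$\omega_j=\frac{(2j-1)\pi}{2d},\qquad z_j=\frac{\sin\omega_j}{4},\qquad \lambda_j=\frac{(-1)^{j+1}}{4d\sin^2(\omega_j/2)}.$$

These weights satisfy $\sum_j|\lambda_j|=d$. For a function $f(s,a)$, let $\bar f(s)$ be its mean under $p(\cdot|s,\theta)$. The method, which we call *projected PGPE*, has three steps.

1. Run $N$ on-policy episodes and form $\mathcal C$.
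2. Run $N$ further episodes. Before each one, independently draw $\xi\sim\mathcal N(0,I_\ell)$ and an index $j$ with probability $|\lambda_j|/d$. Put
$$f_\xi=\|\psi\|\,\mathrm{sgn}(\xi^\top\psi),\qquad \chi_\xi=(f_\xi-\bar f_\xi)/2.$$
Follow the policy $p(a|s,\theta)(1+z_j\chi_\xi(s,a))$ for the whole episode, and record
$$V=4\sqrt{2\pi}\,d\ \mathrm{sgn}(\lambda_j)\,R\,\xi.$$
3. Output the Euclidean projection $\widehat G$ of the average $\bar V$ onto $\mathcal C$.

Displacing the parameter by $z\xi$ multiplies the policy, to first order, by $1+z\xi^\top\psi$. Step 2 uses a bounded version of this perturbation.

The mean $\bar f_\xi$ need not be computed. It suffices to draw two actions $a,a'$ from the original policy, and to take $a$ with probability $\frac12+\frac{z_j}4(f_\xi(s,a)-f_\xi(s,a'))$ and $a'$ otherwise. Step 3 is an $\ell_1$-constrained least-squares problem.

**Theorem 5.** *Under Assumptions (A) and (B), projected PGPE with $2N$ episodes satisfies*

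$$\mathbb E\|\widehat G-G\|^2\le CK^2\log^2(KN)\,\min\Big\{\frac\ell N,\ \sqrt{\frac{\log(2NT)}N}\Big\}.$$

The method estimates the gradient of the original objective, and needs only the return of each episode rather than individual rewards.

The theorem extends to the Gaussian policies $a=\theta^\top s+\sigma\zeta$ studied in [22], where $\zeta\sim\mathcal N(0,1)$, provided that $\|s\|\le1$. Replace the score $\zeta s/\sigma$ by $\zeta s\,\mathbf 1\{|\zeta|\le b\}/\sigma$, with $b^2=4\log(NT)$. This function still has conditional mean zero. The resulting change in $G$ has squared norm at most

$$T\sigma^{-2}\,\mathbb E[\zeta^2\mathbf 1\{|\zeta|>b\}]\le C/(\sigma^2N).$$

The proofs use only that the score is centered and bounded. Hence Theorem 5 holds with an additional factor $\log(NT)/\sigma^2$.

### 4.3 Comparison with All Algorithms

For a class of environments, consider the error of the best algorithm in its worst environment. The *minimax error* is the supremum of this quantity over spaces and policy models satisfying Assumption (A). Let

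$$\mathcal R(K)=\min\Big\{K^2,\ \frac TN,\ \frac{K^2\ell}N,\ K^2\sqrt{\frac{\log T}N}\Big\}.$$

**Theorem 6.** *Let Assumption (C) hold. For $K\ge2$ and $T\ge8K^2$, the minimax error $\mathcal E$ over $K$-regular environments satisfies*

$$\frac{c\,\mathcal R(K)}{\sqrt{\log(KN)}}\le\mathcal E\le C\log^3(KN)\,\mathcal R(K).$$

*For $n\ge6$ and $T\ge32$, the minimax error $\mathcal E_n$ over POMDPs with $n$ states satisfies*

$$\frac{c\,\mathcal R(1)}{\sqrt{\log(2N)}}\le\mathcal E_n\le Cn^4\log^3(nN)\,\mathcal R(1).$$

The gaps between these bounds involve neither $T$ nor $\ell$. Up to logarithms, squared error $\epsilon^2\ll K^2$ requires

$$\frac1{\epsilon^2}\min\Big\{T,\ K^2\ell,\ \frac{K^4\log T}{\epsilon^2}\Big\}$$

episodes. The three terms correspond to REINFORCE, parameter-based exploration, and projection.

The classical trade-off is therefore correct at very high precision. At fixed precision it can be wrong by an exponential factor. For $n=6$ and $T=\ell$, the two families in Theorem 3 need $\Omega(T)$ episodes, whereas projected PGPE needs $(\log T)^{1+o(1)}$.

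Finally, the upper bound carries over to the whole policy-update process.

**Theorem 7.** *Let Assumptions (A) and (B) hold at every $\theta$. Assume also that $\log p$ is twice continuously differentiable in $\theta$, with Hessian of operator norm at most one. For $0<\epsilon<1$, gradient ascent with projected PGPE finds $\widehat\theta$ with $\mathbb E\|\nabla J(\widehat\theta)\|^2\le\epsilon^2$ using*

$$K^7\epsilon^{-6}\log T\cdot\mathrm{polylog}(K,1/\epsilon,\log T)$$

*episodes, for every $\ell$.*

By Theorem 1, the regularity hypothesis holds automatically in finite-state POMDPs. We do not claim that the exponents in Theorem 7 are optimal.

## 5 Conclusions

In this paper, we determined the minimax error of policy gradient estimation in regular environments, up to logarithms of $K$ and $N$. In the worst case, unbiased methods must pay for the horizon or for the dimension. Parameter-based exploration followed by projection onto observed scores avoids both, apart from a factor $\sqrt{\log T}$ that is itself unavoidable. The regularity condition holds uniformly in the horizon for time-homogeneous finite-state POMDPs with memoryless policies.

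We have not optimized the dependence on the number of hidden states, and we have not evaluated the method experimentally. The optimal number of episodes for finding a stationary point also remains open.

## Appendix

We first state two published results and derive a differentiation formula.

**Kreiss matrix theorem [18, 6].** Let $A$ be a complex $n\times n$ matrix, and use any induced norm. If $\|(\zeta I-A)^{-1}\|\le M/(|\zeta|-1)$ for all $|\zeta|>1$, then $\|A^t\|\le enM$ for all $t\ge0$.

**Riesz interpolation formula [16].** Every trigonometric polynomial $g$ of degree at most $d$ satisfies $g'(0)=\sum_j\lambda_jg(\omega_j)$. Moreover, $\sum_j|\lambda_j|=d$ and $\sum_j\lambda_j=0$.

**Lemma 1.** *Under Assumption (B), every tilt satisfies*

$$\Big|F_\chi'(0)-4\sum_j\lambda_jF_\chi(z_j)\Big|\le\frac1N.$$

*Proof.* Let $g(\omega)=F_\chi(\frac14\sin\omega)$. The map $\frac14\sin\omega$ sends the strip $|\mathrm{Im}\,\omega|\le1/K$ into the rectangle of Assumption (B). Shifting the contour shows that the $k$-th Fourier coefficient of $g$ has modulus at most $Ke^{-|k|/K}$.

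The Riesz formula is exact for the terms with $|k|\le d$. Using $ke^{-k/(2K)}\le K$, we obtain

$$\Big|g'(0)-\sum_j\lambda_jg(\omega_j)\Big|\le\sum_{|k|>d}Ke^{-|k|/K}(|k|+d)\le8K^3e^{-d/(2K)}\le\frac1{4N}.$$

The claim follows from $F_\chi'(0)=4g'(0)$. □

For bounded $f(s,a)$, define the linear functional

$$D[f]=\mathbb E\Big[R\sum_t\big(f(s_t,a_t)-\bar f(s_t)\big)\Big].$$

Since $\bar\psi=0$, we have $u^\top G=D[u^\top\psi]$. If $|f|\le1$, then $\chi=(f-\bar f)/2$ is a tilt and $D[f]=2F_\chi'(0)$.

## A Proof of Theorem 1

The main step is the following lemma. Its norms are the maximum norm and the induced matrix norm.

**Lemma 2.** *Let $n\ge2$ and $\varphi=1/(5n^2)$. Let $A$ be a complex $n\times n$ matrix whose rows sum to one and whose nonzero entries have arguments in $[-\varphi,\varphi]$. Then $\|A^t\|\le2en$ for all $t\ge0$.*

*Proof.* By the Kreiss matrix theorem, it suffices to rule out a vector $h$ and a number $\zeta=\rho e^{i\alpha}$ with

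$$\rho>1,\qquad\|h\|=1,\qquad\|\zeta h-Ah\|\le(\rho-1)/2.$$

Suppose that they exist. On the circle of angles, define

$$H(\omega)=\max_x\mathrm{Re}(e^{-i\omega}h_x).$$

This is the support function of the polygon $\mathrm{conv}\{h_x\}$. The maximizing vertex changes at no more than $n$ angles. Let $\mathcal B$ be the closed $\varphi$-neighborhood of these angles. Its length is at most $2n\varphi$.

If $\omega\notin\mathcal B$, one vertex $v$ is maximizing throughout $[\omega-\varphi,\omega+\varphi]$. Hence $\mathrm{Re}(e^{-i\omega}A_{xy}(h_y-v))\le0$ for all $x,y$. Summing over $y$ gives $\mathrm{Re}(e^{-i\omega}(Ah)_x)\le H(\omega)$. Therefore

$$\rho H(\omega-\alpha)\le H(\omega)+\frac{\rho-1}2\qquad(\omega\notin\mathcal B).\tag{2}$$

Put $\Theta=\arccos H$. For $0\le r\le1$, the function $\arccos(r\cos\omega)$ is 1-Lipschitz. Thus $\Theta$, being a minimum of translates of such functions, is 1-Lipschitz. So $\Theta(\mathcal B)$ has measure at most $2n\varphi$, and we can choose

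$$\eta\in(2n\varphi,5n\varphi)\setminus\Theta(\mathcal B).$$

Note that $\eta<1/n$ and $\cos\eta>1/2$.

The set $U=\{\Theta\le\eta\}$ is a union of at most $n$ closed arcs, each of length at most $2\eta$. It is therefore not the whole circle. Let $I$ be a longest connected component of $U$. Since $\|h\|=1$, the function $\Theta$ vanishes somewhere, so $I$ has length at least $2\eta$. In particular, $I+\alpha$ is not contained in $\mathcal B$.

For $\omega\in(I+\alpha)\setminus\mathcal B$, Eq. (2) gives

$$H(\omega)\ge\rho\cos\eta-(\rho-1)/2>\cos\eta,$$

that is, $\Theta(\omega)<\eta$. On $\mathcal B$, the function $\Theta$ never equals $\eta$. By connectedness, $\Theta<\eta$ on the entire closed arc $I+\alpha$. By continuity, $U$ then contains an arc longer than $I$, which is a contradiction. □

*Proof of Theorem 1.* Let $z$ lie in the rectangle of Assumption (B), and put $y=\mathrm{Im}\,z$.

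**Part (i):** Since $1+\chi\,\mathrm{Re}\,z\ge1/2$, we have $|1+z\chi|\le1+\chi\,\mathrm{Re}\,z+y^2$. Thus

$$\mathbb E\big[|1+z\chi(s,a)|\ \big|\ s\big]\le1+K^{-2}.\tag{3}$$

For $K=2\sqrt T$, successive conditioning gives $|F_\chi(z)|\le(1+K^{-2})^T\le e^{1/4}\le K$.

**Part (ii):** Round each reward randomly to $\pm1$, preserving its mean, and append it to the next hidden state. This leaves $F_\chi$ unchanged. There are now $2n$ states, and the reward is a function $\mathbf r(x_{t+1})\in\{\pm1\}$. With initial distribution $\mu$,

$$F_\chi(z)=\sum_tw_t\,\mu^\top A_z^t\,\mathbf r,$$

where

$$A_z(x,x')=\iint(1+z\chi(s,a))\,P(x'|x,s,a)\,p(\mathrm da|s,\theta)\,O(\mathrm ds|x).$$

The rows of $A_z$ sum to one because $\chi$ is centered. Every factor $1+z\chi$ has argument at most $2/K$ in absolute value. The same holds for every nonzero entry of $A_z$, since a sector is a convex cone.

For $K=40n^2$, we have $2/K=1/(5(2n)^2)$. Lemma 2 gives $|F_\chi(z)|\le4en\le K$.

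**Part (iii):** We use the following theorem of [3]. If a Boolean function is computed by an oblivious read-once branching program of length $T$ and width $W$, then the absolute values of its degree-$k$ Fourier coefficients sum to at most $(C\log T)^{Wk}$.

Condition on the initial random element and enlarge the state as in (ii). The matrix for step $t$ has the form $P_t+iyE_t$. Here $P_t$ is stochastic, $E_t$ has zero row sums, and $|E_t|\le2P_t$ entrywise. Thus $P_t\pm E_t/2$ are stochastic.

For $\tau\le T$, consider the multilinear polynomial

$$\mu^\top\prod_{t\le\tau}(P_t+b_tE_t/2)\,\mathbf r.$$

On $b\in\{\pm1\}^T$, it is an average of $\pm1$-valued branching programs of width $2n$. At $b_t=2iy$, its modulus is therefore at most

$$1+2\sum_{k\ge1}\big(2|y|(C\log T)^{2n}\big)^k.$$

This is at most $3$ when $|y|\le\frac14(C\log T)^{-2n}$. Averaging over $\tau$ and the random element, and increasing $C$, proves the claim. □

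## B Proof of Theorem 2

We use a standard information-theoretic argument in the following form.

**Lemma 3.** *Let the law of the data depend on $v=(v_1,\dots,v_q)$, where $v_b\in\{\pm1\}^k$. Suppose that the Kullback–Leibler (KL) divergence is at most $k/4$ between any two hypotheses that differ in one block only. Then every estimator of $\kappa v$ has error at least $\kappa^2qk/2$ for some $v$.*

*Proof.* Draw $v$ uniformly and denote the data by $X$. Independence of the bits gives

$$\sum_{j\le k}I(v_{b,j};X)\le I(v_b;X)\le I(v_b;X\mid v_{-b})\le k/4.$$

By Pinsker's inequality, $\mathbb E[(\mathbb E[v_{b,j}|X])^2]\le2I(v_{b,j};X)$. The expected posterior variances of the bits of each block thus sum to at least $k/2$. □

*Proof of Theorem 2.* Let $m$ be the largest odd integer not exceeding $K^2/4$, so that $m\ge K^2/12$. Put $T'=T/(4K^2)\ge2$. Fix integers $q,k\ge1$ with

$$qk\le\ell,\qquad q2^k\le T'.\tag{4}$$

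**The policy model:** Observations are pairs $(b,j)\in\{1,\dots,q\}\times\{\pm1\}^k$. Let $\phi(b,j)\in\mathbb R^\ell$ equal $j/\sqrt k$ in the $b$-th block of $k$ coordinates and zero elsewhere. For $a=\pm1$, let

$$p(a|s,\theta)\propto\exp(a\,\theta^\top\phi(s)/2).$$

Assumption (A) holds. We estimate the gradient at $\theta=0$.

**The environments:** Observations are independent and uniform. Under hypothesis $v$, the $q$ observations $(b,v_b)$ are called *triggers*. Fix $0<\delta\le1/2$. The environment passes through the following phases.

1. *Live.* Whenever a trigger is observed, the environment fires with probability $2^k/T$. The total firing probability per step is thus $1/T$.
2. *Collecting.* It records the action at the firing step and the actions at the next $m-1$ occurrences of the same trigger. It then starts waiting, with their majority as its sign.
3. *Waiting.* At each subsequent step, it starts paying with probability $1/T$.
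4. *Paying.* From that step on, every reward equals the sign.

All other rewards are zero. The episode starts live with probability $\delta$. Otherwise it starts waiting with a uniformly random sign.

Given the observations and the coins of the environment, $R$ depends on at most $m$ actions at fixed times. All other factors in $F_\chi$ integrate to one. By Eq. (3), $|F_\chi(z)|\le(1+K^{-2})^m\le2$, so the environment is $K$-regular.

If $K=2$, then $m=1$ and five states suffice: one live, two waiting, and two paying. Split the live state in two according to whether the current observation is a trigger. This gives a six-state POMDP whose transitions do not depend on the observation.

**The gradient:** Let $\tau$ be the first paying step after a live start, and let $\beta=\sum_tw_t\Pr(\tau\le t)$. The law of $\tau$ depends neither on the actions nor on which trigger fires.

The firing and waiting times are geometric with mean $T\ge32$. The collecting time has mean $(m-1)q2^k\le T/16$. These three times are independent, and each is at most $T/8$ with probability at least $c$. Assumption (C) gives $\beta\ge c$.

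Let $M(x)$ be the expected majority of $m$ independent signs with mean $x$. Then

$$J(\theta)=\frac{\delta\beta}q\sum_{b=1}^qM\big(\tanh(\theta^\top\phi(b,v_b)/2)\big),\qquad M'(0)=\frac{m}{2^{m-1}}\binom{m-1}{(m-1)/2}\ge c\sqrt m.$$

Hence, ignoring the zero coordinates,

$$G=\kappa v,\qquad\kappa=\frac{\delta\beta M'(0)}{2q\sqrt k}.$$

**The information in one episode:** Condition on the seed of the algorithm, the earlier episodes, and all observations of the current episode. The actions played up to the first nonzero reward then follow a fixed sequence. The rest of the record is determined by a variable $Z$, which is either the first paying step with its sign, $(j,\pm)$, or the symbol $\varnothing$ if nothing is paid.

The conditional law of $Z$ is $(1-\delta)Q_0+\delta Q_v$, where $Q_0$ and $Q_v$ correspond to a waiting start and a live start. We have

$$Q_0(j,\pm)\ge\frac1{8T},\qquad Q_0(\varnothing)\ge\frac14.$$

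Bounding the KL divergence by the $\chi^2$ divergence gives, for two hypotheses $v,v'$,

$$\mathrm{KL}\le\delta^2\Big(16T\sum_{j,\pm}\big(Q_v(j,\pm)-Q_{v'}(j,\pm)\big)^2+8\big(Q_v(\varnothing)-Q_{v'}(\varnothing)\big)^2\Big).\tag{5}$$

Suppose that $v,v'$ differ only in block $b$. Let $Y$ count the occurrences of $(b,v_b)$ and $(b,v'_b)$ in the episode, and put $\Delta=2^kY/T$. Use the same firing coins in both environments. Except with probability at most $\Delta$, they behave identically until they start waiting. A waiting time takes any given value with probability at most $1/T$. Therefore

$$|Q_v(j,\pm)-Q_{v'}(j,\pm)|\le\Delta/T,\qquad|Q_v(\varnothing)-Q_{v'}(\varnothing)|\le\Delta,$$

and Eq. (5) is at most $40\delta^2\Delta^2$.

The count $Y$ is binomial with parameters $T$ and $2/(q2^k)$. By Eq. (4),

$$\mathbb E[\Delta^2]\le\frac4{q^2}+\frac{2\cdot2^k}{qT}\le\frac6{q^2}.$$

By the chain rule, the divergence over $N$ episodes is at most $240N\delta^2/q^2$. Choose $\delta^2=\min\{1/4,\ kq^2/(960N)\}$. Lemma 3 shows that the worst-case error is at least

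$$cK^2\min\{1/q,\ kq/N\}.\tag{6}$$

**Part (i):** Put $E=\min\{N,\ell,T',\sqrt{N\Lambda}\}\ge1$, and choose

$$k=\max\{1,\lfloor\min(E,\Lambda)/2\rfloor\},\qquad q=\max\{1,\lfloor E/(4k)\rfloor\}.$$

Then $k\ge\min(E,\Lambda)/4$ and $E/8\le qk\le E\le\ell$.

If $q\ge2$, then $E\ge8k$. This forces $\min(E,\Lambda)=\Lambda$, and so $q\le E/\Lambda$. It follows that $qE\le N$ and $q\le\sqrt N$. Both inequalities also hold when $q=1$.

It remains to check $q2^k\le T'$. If $k=1$, then $2q\le\max\{2,E/2\}\le T'$. If $k\ge2$, then $\Lambda\ge4$, so $x=T'/\sqrt N$ exceeds $50$. Hence $2^k\le e^{\Lambda/2}=\sqrt{e+x}\le x$, and $q2^k\le T'$.

Thus Eq. (4) holds, and Eq. (6) is at least $cK^2E/N$. This proves (i).

**Part (ii):** Take $k=1$ and $q=\lfloor\min\{\ell,T'/2\}\rfloor$. Suppose that an unbiased algorithm has variance at most $\sigma^2$ in every environment of the class. The average of $L$ independent runs has error at most $\sigma^2/L$. Apply Eq. (6) with $LN\ge q^2$ episodes. We obtain

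$$\sigma^2\ge cK^2q/N\ge c\min\{K^2\ell,T\}/N.\qquad□$$

## C Proof of Theorem 3

*Proof.* We use the phases and the logistic policy of Appendix B with $m=1$. Now the observation is constant in time, and a live environment fires with probability $1/T$ at every step. These are five-state POMDPs, and $\beta\ge c$ as before.

**Part (i):** Let $\phi=1$ and $v\in\{\pm1\}$. If the environment fires at step $t$, let its sign be $va_t$. Then $G=\delta\beta v/2$.

On-policy actions are independent uniform signs. Given the actions, $Q_1(\varnothing)=Q_{-1}(\varnothing)$ and

$$Q_1(j,\pm)-Q_{-1}(j,\pm)=\pm\frac{(1-1/T)^{j-2}}{T^2}\sum_{t<j}a_t.$$

The square of this difference has mean at most $T^{-3}$. By Eq. (5), one episode contributes divergence at most $32\delta^2/T$. Apply Lemma 3 with $q=k=1$ and $\delta^2=\min\{1/4,\ T/(128N)\}$. The error is at least $c\delta^2$. Larger $\ell$ is covered by adding unused coordinates.

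**Part (ii):** Let the constant observation be $v\in\{\pm1\}^\ell$, with $\phi(v)=v/\sqrt\ell$. Let the sign be the action at the firing step. Then $G=\delta\beta v/(2\sqrt\ell)$.

The algorithm sees only $Z$. Under any submitted policy, $Q_v(j,\pm)\le1/T$. By Eq. (5), one episode contributes divergence at most $40\delta^2$. Apply Lemma 3 with $q=1$, $k=\ell$, and $\delta^2=\min\{1/4,\ \ell/(160N)\}$. The error is again at least $c\delta^2$. □

## D Proof of Theorem 4

*Proof.* Let $|f|\le1$, and suppose that $f$ vanishes outside a set $S$ of observation–action pairs. Let $P_S$ be the probability that an on-policy episode visits $S$, and let $p(S|s)$ be the probability of drawing an action with $(s,a)\in S$.

Put $\chi=(f-\bar f)/2$. For real $|z|\le1/4$, the original and tilted action distributions at $s$ have total variation distance at most $p(S|s)$.

Couple an original and a tilted episode. Use the same environment randomness and maximally coupled actions until the actions first differ. Let $\tau_S$ be the first visit to $S$ in the original episode, with $\tau_S=\infty$ if there is none. The probability that the episodes separate at or before $\tau_S$ is at most

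$$\sum_{t\le T}\mathbb E\big[\mathbf 1\{\tau_S\ge t\}\,p(S|s_t)\big]=P_S.$$

The probability that they separate after $\tau_S$ is also at most $P_S$. Since $|R|\le1$, we obtain

$$|F_\chi(z)-F_\chi(0)|\le4P_S.$$

Lemma 1, together with $\sum_j\lambda_j=0$ and $\sum_j|\lambda_j|=d$, now gives

$$|D[f]|=2|F_\chi'(0)|\le32d\,P_S+2/N.\tag{7}$$

For a unit vector $u$, write

$$u^\top\psi=\int_0^1\mathrm{sgn}(u^\top\psi)\,\mathbf 1\{|u^\top\psi|>x\}\,\mathrm dx.$$

Apply Eq. (7) to each integrand, for which $P_S=\Pr(\max_t|u^\top\psi_t|>x)$. Integrating over $x$ proves Eq. (1).

Next, let $\mathcal Z$ be the set of all expectations $\mathbb E[Y]$, where $Y$ is a measurable function of one on-policy episode with

$$Y\in32d\cdot\mathrm{conv}\{\pm\psi_1,\dots,\pm\psi_T\}.$$

The set $\mathcal Z$ is convex. Its support function is $32d\,\mathbb E[\max_t|u^\top\psi_t|]$, as is seen by selecting the first maximizing vertex. By Eq. (1) and the separation theorem, $\mathrm{dist}(G,\mathcal Z)\le2/N$.

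Choose $Y$ with $\|\mathbb E[Y]-G\|\le3/N$. Its average $\bar Y$ over the $N$ episodes lies in $\mathcal C$. Since $\|Y\|\le32d$,

$$\mathbb E[\mathrm{dist}(G,\mathcal C)^2]\le\mathbb E\|\bar Y-G\|^2\le\frac{(32d)^2}N+\frac9{N^2}.\qquad□$$

## E Proof of Theorem 5

*Proof.* **The bias:** Rotational invariance gives $\mathbb E_\xi[\xi f_\xi]=\sqrt{2/\pi}\,\psi$. By linearity of $D$,

$$G=\sqrt{\pi/2}\ \mathbb E_\xi\big[\xi D[f_\xi]\big]=\sqrt{2\pi}\ \mathbb E_\xi\big[\xi F'_{\chi_\xi}(0)\big].$$

On the other hand,

$$\mathbb E[V]=\sqrt{2\pi}\ \mathbb E_\xi\Big[\xi\cdot4\sum_j\lambda_jF_{\chi_\xi}(z_j)\Big].$$

Test the difference against a unit vector $u$, and use Lemma 1 and $\mathbb E|u^\top\xi|\le1$. This gives $\|\mathbb E[V]-G\|\le\sqrt{2\pi}/N$.

**The noise:** Let $\varepsilon=\bar V-\mathbb E[V]$. Each $V$ is $\xi$ times a scalar of modulus at most $11d$. Hence

$$\mathbb E\|\varepsilon\|^2\le Cd^2\ell/N.\tag{8}$$

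For $\|u\|\le1$, we have $|u^\top V|\le11d\,|u^\top\xi|$. Thus $u^\top\varepsilon$ is sub-Gaussian with variance proxy $Cd^2/N$. The scores of Step 1 are independent of $\varepsilon$, so the sub-Gaussian maximal inequality gives

$$\mathbb E\Big[\max_{i,t}|\varepsilon^\top\psi_t^i|\Big]\le Cd\sqrt{\log(2NT)/N}.\tag{9}$$

**The projection:** Let $\Pi$ be the projection onto $\mathcal C$. Put $G_0=\Pi(G)$ and $G_1=\Pi(G_0+\varepsilon)$. The optimality condition for $G_1$ gives $\|G_1-G_0\|^2\le\varepsilon^\top(G_1-G_0)$. Since both points lie in $\mathcal C$,

$$\|G_1-G_0\|^2\le\min\Big\{\|\varepsilon\|^2,\ 64d\max_{i,t}|\varepsilon^\top\psi_t^i|\Big\}.$$

The projection is nonexpansive, so

$$\|\widehat G-G\|\le\|G_1-G_0\|+2\,\mathrm{dist}(G,\mathcal C)+\|\mathbb E[V]-G\|.$$

Square this inequality and take expectations. By Theorem 4 and Eqs. (8) and (9),

$$\mathbb E\|\widehat G-G\|^2\le Cd^2\min\Big\{\frac\ell N,\ \sqrt{\frac{\log(2NT)}N}\Big\}+\frac{Cd^2}N.$$

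The last term is absorbed by the first, and $d\le CK\log(KN)$. □

## F Proof of Theorem 6

*Proof.* For the upper bound, we use whichever of three methods has the smallest guarantee.

- REINFORCE has error at most $T/N$.
- The zero estimate has error $\|G\|^2\le CK^2\log^2K$, by Eq. (1) with $N=1$. This also settles the case $N=1$.
- For $N\ge2$, projected PGPE with $2\lfloor N/2\rfloor$ episodes gives the remaining two terms, since $\log(2NT)\le C\log(KN)\log T$.

This argument does not use $T\ge8K^2$.

The lower bound follows from Theorem 2(i) and

$$\log T\le\Lambda+\log(4K^2\sqrt N)\le C\Lambda\log(KN).$$

For POMDPs, take $K=40n^2$ in the upper bound and note that $\mathcal R(K)\le K^2\mathcal R(1)$. Take $K=2$ in the lower bound, adding unreachable states if $n>6$. □

## G Proof of Theorem 7

*Proof.* Fix $\theta$ and a unit vector $u$. Both

$$\chi=u^\top\psi\qquad\text{and}\qquad\chi_2=\tfrac12\big(\chi^2+u^\top(\nabla_\theta^2\log p)\,u\big)$$

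are tilts. Differentiating the trajectory density twice gives

$$u^\top\nabla^2J(\theta)\,u=F_\chi''(0)+2F_{\chi_2}'(0).$$

Cauchy's estimate on the disc of radius $1/K$ bounds the modulus of the right-hand side by $2K^3+2K^2$. Hence $\nabla J$ is $L$-Lipschitz with $L=3K^3$, and

$$J(\theta+\widehat G/L)\ge J(\theta)+\frac{\|\nabla J(\theta)\|^2-\|\widehat G-\nabla J(\theta)\|^2}{2L}.$$

By Theorem 5, each gradient can be estimated with error at most $\epsilon^2/2$ from

$$K^4\epsilon^{-4}\log T\cdot\mathrm{polylog}(K,1/\epsilon,\log T)$$

fresh episodes. Perform $I=\lceil8L/\epsilon^2\rceil$ updates, and let $\widehat\theta$ be chosen uniformly from the $I$ points at which gradients were estimated. Summing the ascent inequality and using $|J|\le1$, we obtain

$$\mathbb E\|\nabla J(\widehat\theta)\|^2\le4L/I+\epsilon^2/2\le\epsilon^2.\qquad□$$
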